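\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem,fancybox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\clip}{clip}

\title{Hysteretic MGUP: Momentum-Gradient Alignment\\ Provably Accelerates Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alignment masks such as MGUP take a large step on coordinates where momentum and gradient agree and a small step elsewhere. They are meant to speed up training, but existing guarantees either compare single steps or hold for arbitrary masks. We prove that alignment itself produces Nesterov-type acceleration on convex problems. The mask acts as a hysteretic damper: it removes a fixed fraction of the energy per oscillation, whatever the frequency, and so replaces a momentum factor tuned to the curvature. Without momentum decay, the sign rule of MGUP converges in continuous time at the rates $O(1/t^2)$ and $e^{-c\sqrt{\mu}\,t}$. The second rate fails if the small step is zero, as in Cautious Optimizers. In discrete time, the same rule accelerates each coordinate of a separable problem at its own rate, which no method with scalar coefficients can do. For general objectives we introduce \textbf{H-MGUP}, which computes the mask by clipping a second buffer. With a constant step size and no knowledge of $\mu$, this coordinatewise, time-invariant method needs $O(\sqrt{L/\mu}\log(1/\varepsilon))$ iterations, whereas its unmasked version has rate $1-O(\mu/L)$. The analysis covers all smooth convex functions with bounded solution sets, Adam-type preconditioners, and arbitrary unbiased noise of bounded variance.
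\end{abstract}

\section{Introduction}

Several recent optimizers rescale a momentum update according to its agreement with the current gradient. Cautious Optimizers \cite{liang} drop the coordinates where the two disagree. MGUP, due to Chang and Yuan \cite{mgup}, multiplies the step by $\alpha$ on well-aligned coordinates and by $\gamma\in(0,\alpha)$ on the others. Magma \cite{magma} uses one alignment score per block. All three report faster training than their base optimizers.

The theory does not yet account for this gain. Chang and Yuan point out that their convergence theorems do not depend on how the mask is selected. These theorems therefore apply equally to a mask that rewards disagreement, and the case for acceleration rests on intuition about greedy selection and average step length. Liang et al.\ \cite{liang} show that masking increases the instantaneous decrease of a Hamiltonian, and they list a strict improvement of the convergence rate as an open problem. We address the following question.

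\begin{center}
\shadowbox{\begin{minipage}{0.92\columnwidth}
\it Can momentum-gradient alignment improve the order of the convergence rate, and does the improvement survive finite step sizes and gradient noise?
\end{minipage}}
\end{center}

Our answer rests on the way a mask dissipates energy. Momentum decay removes a fixed fraction of the kinetic energy \emph{per iteration}, so it must be tuned to the slowest oscillation of the problem. A coordinatewise mask removes energy in proportion to the \emph{total variation} of the coordinates' kinetic energies. If $\gamma>0$, a coordinate with a large and nearly constant momentum would soon leave the sublevel set. A fixed fraction of the energy is thus lost in the time needed to cross that set, although the method never measures this time.

The paper makes three contributions.
\begin{itemize}[leftmargin=1.5em]
\item For the sign rule of \cite{mgup} without momentum decay, we prove accelerated rates in continuous time on smooth convex functions (Theorem~\ref{th:flow}). Among the masks with $0\le\gamma\le\alpha$, the accelerated linear rate holds exactly when $0<\gamma<\alpha$. This separates MGUP from Cautious Optimizers.
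\item On separable problems, the same rule with step size of order $1/L$ accelerates every coordinate at its own rate (Theorem~\ref{th:sep}). No method that combines gradients with scalar coefficients has this guarantee, however it adapts them (Proposition~\ref{pr:span}).
\item We introduce \textbf{H-MGUP} and prove that it accelerates on general smooth convex functions, with diagonal preconditioning and with noise (Theorems~\ref{th:main} and~\ref{th:decay}). To our knowledge, it is the first coordinatewise, time-invariant method proved to attain the accelerated rates without knowing the growth of the objective.
\end{itemize}

\section{Related Work}

We study the problem
\begin{equation}\label{problem}
\min_{\x\in\mathbb{R}^d} f(\x),
\end{equation}
with access to unbiased estimates $\g_t$ of $\nabla f(\x_t)$. A masked momentum method has the form
\begin{equation}\label{eq:sign}
\m_t=\beta\m_{t-1}+\g_t,\qquad \x_{t+1}=\x_t-\eta\,\phi_t\odot\m_t,\qquad
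\phi_{t,i}=\begin{cases}\alpha,& m_{t,i}g_{t,i}>0,\\ \gamma,& m_{t,i}g_{t,i}\le0,\end{cases}
\end{equation}
with $\m_0=0$. We absorb the customary factor $1-\beta$ into $\eta$. This leaves the mask unchanged and makes $\beta=1$ meaningful. The choice $\gamma=0$ is the cautious mask \cite{liang}. The choice $\gamma>0$ is the sign rule called Cautious-MGUP in \cite[Eq.~(3)]{mgup}. The default version of MGUP ranks the scores $m_{t,i}g_{t,i}$ instead of comparing them with zero. For $\beta=1$ and exact gradients, the continuous-time model of \cite{liang} becomes
\begin{equation}\label{eq:flow}
\dot\m=\nabla f(\x),\qquad \dot\x=-\phi\odot\m .
\end{equation}
A solution is a locally absolutely continuous pair satisfying \eqref{eq:flow} almost everywhere for a measurable $\phi(t)\in[\gamma,\alpha]^d$, where $\phi_i=\alpha$ if $m_i\partial_if>0$ and $\phi_i=\gamma$ if $m_i\partial_if<0$. This includes all Filippov solutions \cite{filippov}.

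Acceleration with unknown growth is usually obtained by restarts \cite{oc,roulet,renegar}. Le and Teel \cite{leteel} switch the friction according to the inner product of momentum and gradient, and certify rates through matrix inequalities. Cavalcanti et al.\ \cite{nagfree} estimate the strong convexity constant online and prove local acceleration. The recent methods \cite{jiang,elenchus} attain optimal deterministic complexities with unknown growth and smoothness, the latter without restarts. The worst-case complexities in Corollary~\ref{co:det}(i)--(iii) are therefore attainable by other means, all of which use function values, global inner products or an iteration counter. What is new here is that an alignment mask attains them, together with a blockwise guarantee that scalar adaptation cannot give. With noise, the accelerated methods of \cite{aybat,vaswani} adapt to the variance but take the strong convexity constant as input.

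We borrow several ideas. For a one-dimensional quadratic, \eqref{eq:flow} is Reid's oscillator with hysteretic damping \cite{reid}. Our clipped buffer is a stop operator \cite{kp} with a moving threshold. Its potential inequality is in the spirit of the pathwise martingale inequalities of \cite{acciaio}. We bound potential energy through the virial identity of classical mechanics, and we use the step-decay schedule studied in \cite{ge}. Proposition~\ref{pr:span} adapts the obstruction to fast decreasing polynomials \cite{it}; see \cite{as} for related limits on oblivious methods.

\section{The Proposed Method}

Write $\bar\phi=(\alpha+\gamma)/2$ and $\delta=(\alpha-\gamma)/2$. Along \eqref{eq:flow},
\begin{equation}\label{eq:diss}
\frac{d}{dt}\Big(f(\x)+\frac{\bar\phi}{2}\|\m\|^2\Big)=-\delta\sum_i|m_i\,\partial_if(\x)|=-\frac\delta2\sum_i\Big|\frac{d}{dt}\big(m_i|m_i|\big)\Big| .
\end{equation}
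This identity requires the mask to see the sign of the true gradient during the move. In discrete time, a stiff direction or noise can flip that sign at every iteration. \textbf{H-MGUP} (\textbf{H}ysteretic \textbf{MGUP}) accumulates the alignment instead. Let $\clip(z;p,p')$ denote the point of the interval with endpoints $p,p'$ that is closest to $z$, applied coordinatewise.

$\blacktriangleright$ \textbf{Step 1}: Update the momentum $\m_t$ as usual.

$\blacktriangleright$ \textbf{Step 2}: Apply the same update to a second buffer $\w_t$, and clip it between $\gamma\m_t$ and $\alpha\m_t$. Thus $\w_t=\phi_t\odot\m_t$ for some $\phi_t\in[\gamma,\alpha]^d$.

$\blacktriangleright$ \textbf{Step 3}: Take a Nesterov step with $\w_t$ in place of $\m_t$.

\begin{algorithm}[H]
\caption{\textbf{H-MGUP}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\x_1\in\mathbb{R}^d$, mask levels $0<\gamma<\alpha<1$, momentum factor $\beta\in[\frac12,1]$.
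\STATE Set $\m_0=\w_0=0$.
\FOR{$t=1$ {\bf to} $T$}
\STATE Obtain $\g_t$ at $\x_t$, and the step sizes $\eta_t\in(0,\infty)^d$ of the base optimizer
\STATE $\m_t=\beta\m_{t-1}+\g_t$
\STATE $\w_t=\clip(\beta\w_{t-1}+\g_t;\ \gamma\m_t,\ \alpha\m_t)$
\STATE $\x_{t+1}=\x_t-\eta_t\odot(\beta\w_t+\g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $m_{t,i}\neq0$, Step 2 is equivalent to
\[
\phi_{t,i}=\clip\Big(\phi_{t-1,i}+(1-\phi_{t-1,i})\frac{m_{t,i}\,g_{t,i}}{m_{t,i}^2};\ \gamma,\ \alpha\Big).
\]
A positive alignment score moves the mask toward $\alpha$, and a negative one moves it toward $\gamma$. If the levels are replaced by $(\gamma/k,\alpha/k)$ and the score is nonzero, then $k\phi_{t,i}$ tends to the mask in \eqref{eq:sign} as $k\to\infty$. The levels $(\frac18,\frac12)$ have the default ratio of MGUP. Without the clip, Algorithm~\ref{alg} is the usual Nesterov momentum method.
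\end{remark}

\section{Convergence Analysis}

Throughout, $c$ and $C$ are positive constants that depend only on $(\gamma,\alpha)$ and may change from line to line. In particular, they do not depend on the dimension.

\begin{assumption}\label{as:f}
The function $f$ is convex and $L$-smooth, and its set of minimizers is nonempty and bounded.
\end{assumption}

Fix a minimizer $\x^*$, and let $F=f-f(\x^*)$ and $\Delta=F(\x_1)$. For $u>0$ define
\[
R(u)=\max\{\|\x-\x^*\|:F(\x)\le u\},\qquad a(u)=R(u)/\sqrt u .
\]
Up to a constant, $a(u)$ is the time a particle of energy $u$ needs to cross the sublevel set. If $f$ is $\mu$-strongly convex, then $a(u)\le\sqrt{2/\mu}$. For $k\ge1$, convexity gives $R(u)\le R(ku)\le kR(u)$. Smoothness gives $R(u)^2\ge 2u/L$. Hence
\begin{equation}\label{eq:a}
k^{-1/2}a(u)\le a(ku)\le k^{1/2}a(u),\qquad a(u)\ge\sqrt{2/L}.
\end{equation}
For a target accuracy $\varepsilon>0$, put $u_j=4^j\varepsilon$, and let $J$ be the least integer $j\ge0$ with $u_j\ge\Delta$.

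We begin with the sign rule itself.

\begin{theorem}\label{th:flow}
Let $0<\gamma<\alpha$ and let Assumption~\ref{as:f} hold. Every solution of \eqref{eq:flow}, with $\Delta=F(\x(0))+\frac{\bar\phi}{2}\|\m(0)\|^2$, satisfies
\[
F(\x(t))\le\varepsilon\qquad\text{for all } t\ge C\textstyle\sum_{j=0}^J a(u_j).
\]
In particular, $F(\x(t))\le CR(\Delta)^2/t^2$, and $F(\x(t))\le C\Delta e^{-c\sqrt\mu\,t}$ if $f$ is $\mu$-strongly convex.
\end{theorem}

\begin{proposition}\label{pr:zero}
Let $\gamma=0<\alpha$. For every sufficiently large $t$, there are a quadratic on $\mathbb{R}^2$ with Hessian eigenvalues in $[\frac12,5]$ and an initial state with $\m(0)=0$ and $\Delta\le3$, such that every solution of \eqref{eq:flow} has $F(\x(t))\ge c/t^2$.
\end{proposition}

\begin{remark}
If $\gamma=\alpha$, the energy is conserved and there is no convergence even for $f(x)=x^2/2$. So among $0\le\gamma\le\alpha$, the linear rate of Theorem~\ref{th:flow} holds exactly when $0<\gamma<\alpha$. The theorem also fails for a single mask shared by all coordinates: on $f=\|\x\|^2/2$ in $\mathbb{R}^2$, any scalar $\phi$ conserves $x_1m_2-x_2m_1$.
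\end{remark}

\begin{theorem}\label{th:sep}
Let $f(\x)=\sum_if_i(x_i)$, where $f_i$ is $L$-smooth and $\mu_i$-strongly convex with initial gap $\Delta_i$. Run \eqref{eq:sign} with exact gradients, $0<\gamma<\alpha$, $\beta=1$ and $\eta\le c/L$. Then, for all $T\ge1$,
\[
F(\x_T)\le C\sum_i\Delta_i\exp\big(-cT\sqrt{\eta\mu_i}\big).
\]
\end{theorem}

For general objectives and noisy gradients we use Algorithm~\ref{alg}. Let $(\mathcal F_t)$ be a filtration to which $\g_t$ and $\eta_t$ are adapted, with $\x_1$ deterministic, and put $\xi_t=\g_t-\nabla f(\x_t)$.

\begin{assumption}\label{as:noise}
$\E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:step}
There are a constant $\chi\ge1$ and a deterministic nonincreasing sequence $h_t\le1/(2L)$ such that $h_t/\chi\le\eta_{t,i}\le h_t$ and $\beta\,\eta_{t+1,i}\le\eta_{t,i}$ for all $t$ and $i$.
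\end{assumption}

The noise may be skewed and may depend on the state. Scalar nonincreasing step sizes satisfy Assumption~\ref{as:step} with $\chi=1$. For $\eta_t=\eta/(\sqrt{\mathbf v_t}+\epsilon)$, the last condition holds with Adam's second moment when $\beta^2\le\beta_2$, and with AMSGrad's for every $\beta\le1$. In both cases one can take $h_t=\eta/\epsilon$ and $\chi=1+M/\epsilon$ if the entries of $\g_t$ are bounded by $M$ along the run. Define
\[
\theta(u,h)=a(u)\sqrt{\chi/h}+(1-\beta)\,a(u)^2\chi/h .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f}--\ref{as:step} hold with $h_t\equiv h$. For every $\varepsilon>0$ and every $T\ge C\sum_{j=0}^J\theta(u_j,h)$, Algorithm~\ref{alg} satisfies
\[
\Prob\big(F(\x_T)>\varepsilon\big)\le C\sigma^2h\sum_{j\ge0}\frac{\min\{\theta(u_j,h),T\}}{u_j}.
\]
If $\beta=1$, the right side is at most $C\sigma^2\sqrt{\chi h}\;a(\varepsilon)/\varepsilon$, uniformly in $T$.
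\end{theorem}

\begin{corollary}\label{co:det}
Under Assumption~\ref{as:f}, run Algorithm~\ref{alg} with exact gradients, $\beta=1$ and $\eta_{t,i}\equiv1/(2L)$. For all $T\ge1$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $F(\x_T)\le CLR(\Delta)^2/T^2$.
\item If $f$ is $\mu$-strongly convex, then $F(\x_T)\le C\Delta\exp(-cT\sqrt{\mu/L})$.
\item If $F(\x)\ge\mu\|\x-\x^*\|^p$ on $\{F\le\Delta\}$ with $p>2$, then $F(\x_T)\le C_p\big(L\mu^{-2/p}T^{-2}\big)^{p/(p-2)}$.
\item If $f$ is a sum of $\mu_b$-strongly convex functions of disjoint coordinate blocks, with initial gaps $\Delta_b$, then
\begin{equation}\label{eq:block}
F(\x_T)\le C\textstyle\sum_b\Delta_b\exp\big(-cT\sqrt{\mu_b/L}\big).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
The acceleration is due to the mask. Replace $\w_t$ by $\phi\,\m_t$ for a constant $\phi\in(0,1]$. On $f(x)=\mu x^2/2$, the iteration matrix then has determinant $\beta(1-\eta\mu)$, and its characteristic polynomial takes the value $\eta\mu(1-\beta+\beta\phi)$ at $1$. For each fixed $\beta\le1$, the spectral radius is therefore $1-O(\eta\mu)$ as $\mu\to0$. With the mask, Theorem~\ref{th:main} gives the rate $1-c\sqrt{\eta\mu}$ for every admissible $\beta\ge1-\sqrt{\eta\mu}$, including $\beta=1$.
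\end{remark}

Call a method a \emph{span method} if $\x_{t+1}\in\x_1+\mathrm{span}\{\nabla f(\x_1),\dots,\nabla f(\x_t)\}$ for all $t$. This covers conjugate gradients, restarted accelerated methods, and every rule for adapting a scalar step size or momentum factor.

\begin{proposition}\label{pr:span}
There are no constants $C,c>0$ for which a span method satisfies \eqref{eq:block} for all $T$ on all positive definite diagonal quadratics with $L=1$ and one block per coordinate. This holds even if the method knows $f$.
\end{proposition}

Finally, a decaying step size removes the noise floor in Theorem~\ref{th:main}. Let $K=\lceil\log_2T\rceil$ and $n=\lfloor T/(2K)\rfloor$. Stage $0$ consists of the first $T-Kn$ iterations, and stages $1,\dots,K$ have $n$ iterations each. In stage $k$ set $h_t=4^{-k}/(2L)$. The buffers are never reset.

\begin{theorem}\label{th:decay}
Let Assumptions~\ref{as:f}--\ref{as:step} hold with this schedule and $\beta=1$. For every $\varepsilon>0$ with $T\ge C\sqrt{\chi L}\sum_{j=0}^Ja(u_j)$, Algorithm~\ref{alg} satisfies
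\[
\Prob\big(F(\x_T)>\varepsilon\big)\le\frac{C\chi\sigma^2\log T}{T}\sum_{j=0}^K\frac{R(u_j)^2}{u_j^2}.
\]
\end{theorem}

\begin{remark}
Let $\chi=1$, let $f$ be $\mu$-strongly convex, and let $T\ge C\sqrt{L/\mu}$. Then, with probability at least $1-p$,
\[
F(\x_T)\le C\Delta\exp\big(-cT\sqrt{\mu/L}\big)+\frac{C\sigma^2\log T}{p\,\mu T}.
\]
For fixed $p$, this is the optimal order discussed in \cite{aybat}, up to the logarithm. The algorithm uses neither $\mu$ nor $\sigma$. For a general convex $f$, the sum in Theorem~\ref{th:decay} is at most $(K+1)R(\varepsilon)^2/\varepsilon^2$.
\end{remark}

\section{Conclusion}

An alignment mask supplies the damping that momentum methods otherwise obtain from a tuned decay factor, and it does so at every time scale. The nonzero small step advocated in \cite{mgup} is essential for this effect.

The results have limits. They require convexity and, in discrete time, a bound on $L$. The general convex rate involves the radius of the initial sublevel set in place of the initial distance. For the memoryless rule \eqref{eq:sign}, our discrete-time theorem covers only separable objectives; the general case uses one extra buffer. We do not treat top-$K$ ranking, Lion or Muon. The constants are not optimized, and we have not tested \textbf{H-MGUP} experimentally.

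\appendix
\section*{\LARGE Appendix}

\begin{itemize}
\item Appendix~\ref{ap:ce} proves the two negative results.
\item Appendix~\ref{ap:sign} proves the theorems on the sign rule.
\item Appendix~\ref{ap:lem} develops the lemmas for \textbf{H-MGUP}.
\item Appendix~\ref{ap:main} derives the guarantees for \textbf{H-MGUP} from them.
\end{itemize}

\section{Motivating Counterexamples: Zero Steps and Scalar Coefficients}\label{ap:ce}

\begin{proof}[Proof of Proposition~\ref{pr:zero}]
Rescaling time and $\m$, we may take $\alpha=1$. For small $b>0$, let
\[
f(\x)=\tfrac12x_1^2+2x_2^2+bx_1x_2,\qquad \x(0)=(1,1),\qquad \m(0)=0 .
\]
The gradient is $(g_1,g_2)=(x_1+bx_2,\ 4x_2+bx_1)$. The Hessian eigenvalues lie in $[\frac12,5]$, and $\Delta\le3$. Since $\gamma=0$, $f$ is nonincreasing along every solution. As $f\ge\|\x\|^2/4$, we have $\|\x\|\le4$ at all times.

Until $g_1$ or $g_2$ first vanishes, both coordinates are aligned and $\ddot\x=-\nabla f(\x)$. For $b=0$, this equation has the solution $(\cos t,\cos2t)$. There $g_2$ vanishes first, with a simple zero at $\pi/4$, where $x_1=2^{-1/2}$ and $m_2=2$. For small $b$ there is thus a time $t_0\le1$ with $g_2=0$, $x_1\ge\frac12$ and $m_2\ge1$. In particular, $-b\le x_2(t_0)\le-b/8$.

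After $t_0$, and as long as $m_2>0$, the coordinate $x_2$ is nonincreasing. It cannot go below $-b$, because $x_2<-b$ implies $g_2<0$ and hence $\dot x_2=0$. Therefore $\dot m_2=g_2\ge-8b$, so $m_2$ stays positive on $[t_0,t_0+1/(8b))$. On this interval $f\ge x_2^2/4\ge b^2/256$. Take $b=1/(8t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:span}]
Suppose that \eqref{eq:block} holds, and fix $T$. Let $\mathcal P$ be the set of real polynomials $p$ of degree less than $T$ with $p(0)=1$. On $f=\frac12\sum_i\lambda_ix_i^2$, a span method has $F(\x_T)=\sum_i\Delta_ip(\lambda_i)^2$ for some $p\in\mathcal P$. Given a probability vector $\nu$, choose $\x_1$ so that $\Delta_i=\nu_ie^{cT\sqrt{\lambda_i}}$. By \eqref{eq:block} and the minimax theorem, every finite set $\{\lambda_i\}\subset(0,1]$ satisfies
\[
\inf_{p\in\mathcal P}\max_i\ e^{cT\sqrt{\lambda_i}}p(\lambda_i)^2=\max_\nu\inf_{p\in\mathcal P}\sum_i\nu_ie^{cT\sqrt{\lambda_i}}p(\lambda_i)^2\le C .
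\]
If the set has at least $T$ points, the polynomials whose maximum is at most $2C$ form a nonempty compact set. By the finite intersection property, some $p\in\mathcal P$ satisfies $p(\lambda)^2\le2Ce^{-cT\sqrt\lambda}$ on all of $[0,1]$.

Let $Q(z)=p(\sin^2z)^2$. The function $e^{4\mathrm iTz}Q(z)$ is entire and bounded in the upper half-plane. Let $U$ be the Poisson extension of $|\sin|$ to the closed upper half-plane. For $z=s+\mathrm iy$ with $y\ge0$, subharmonicity gives
\[
\log|Q(z)|\le\log(2C)-T\big(cU(z)-4y\big).
\]
If $|z|=\rho<1$ and $y>0$, then
\[
U(z)\ge\frac1\pi\int_\rho^1\frac{y\sin v}{|v-z|^2}\,dv\ge\frac1\pi\int_\rho^1\frac{y\,v/2}{4v^2}\,dv=\frac{y}{8\pi}\log\frac1\rho .
\]
Also $U(\pm\rho)=\sin\rho>0$. Fix $\rho$ with $c\log(1/\rho)>32\pi$. The continuous function $cU-4y$ then has a minimum $b>0$ on the closed half-circle, and $b$ does not depend on $T$. Since $|Q(\bar z)|=|Q(z)|$, the maximum principle gives $1=Q(0)\le2Ce^{-bT}$. This is false for large $T$.
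\end{proof}

\section{Proofs of Theorems~\ref{th:flow} and~\ref{th:sep}}\label{ap:sign}

\begin{proof}[Proof of Theorem~\ref{th:flow}]
Let $H=F(\x)+\frac{\bar\phi}{2}\|\m\|^2$, which is nonincreasing by \eqref{eq:diss}. Suppose $H(s)\le u$. Let $e=s+N$ with $N=A\,a(u)$, where $A$ is chosen below, and put $D=H(s)-H(e)$. On $[s,e]$ we have $\|\x-\x^*\|\le R(u)$.

Let $W_i$ be the total variation of $m_i|m_i|$ on $[s,e]$, so that $\sum_iW_i=2D/\delta$. If $m_i$ has no zero on $[s,e]$, then $|x_i(e)-x_i(s)|\ge\gamma N\min|m_i|$. The same inequality is trivial if it has one. Since $\max m_i^2\le\min m_i^2+W_i$,
\[
E:=\max_{[s,e]}\|\m\|^2\le\frac{4R(u)^2}{\gamma^2N^2}+\frac{2D}\delta=\frac{4u}{\gamma^2A^2}+\frac{2D}{\delta}.
\]
Convexity gives $\frac{d}{dt}\langle\m,\x-\x^*\rangle\ge F(\x)-\alpha\|\m\|^2$. Integrating,
\[
\frac1N\int_s^eF(\x)\,dt\le\frac{2\sqrt E\,R(u)}{N}+\alpha E\le\frac u{A^2}+(1+\alpha)E .
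\]
Since $H(e)$ is at most the average of $H$, a sufficiently large constant $A$ gives
\[
H(e)\le u/2+CD\le u/2+C\big(u-H(e)\big).
\]
Thus $H(e)\le(1-c)u$. By \eqref{eq:a}, a bounded number of such windows lowers the bound on $H$ from $u$ to $u/4$ in time $Ca(u)$. Applying this to $u_J,\dots,u_1$ proves the first claim.

For $\varepsilon\le\Delta$ we have $u_J\le4\Delta$, so $\sum_{j\le J}a(u_j)\le8R(\Delta)/\sqrt\varepsilon$. Under strong convexity the sum is at most $(J+1)\sqrt{2/\mu}$. Together with $F\le\Delta$, these give the two rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
The coordinates evolve independently. So let $d=1$, $\mu=\mu_1$, $x^*=0$ and $x_1\ne0$. Put $\omega=\sqrt{\eta\alpha L}$, and assume $\omega<1$.

Call $s$ a \emph{turn} if $m_{s-1}g_s\le0<m_sg_s$. Time $1$ is a turn. Fix a turn $s$, put $u=F(x_s)$, and assume by symmetry that $x_s>0$. Then $0<m_s\le g_s\le\sqrt{2Lu}$. Let $p$ be the first time after $s$ with $x_p\le0$, and let $e$ be the first time after $s$ with $m_e<0$. The mask is $\alpha$ for $s\le t<p$ and $\gamma$ for $p\le t<e$. Both $x_t$ and $g_t$ are nonincreasing on $[s,e]$, and $e$ is a turn. With $M=m_{p-1}$, we have $|x_p|\le\eta\alpha M$, and so $0<(1-\omega^2)M\le m_p\le M$.

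$\blacktriangleright$ \textbf{Duration.} Let $k=\lceil(\eta\mu)^{-1/2}\rceil$. For $s\le t\le p-2$,
\[
\frac{m_{t+1}}{x_{t+1}}\ge\frac{m_t}{x_t}+\mu,\qquad \frac{x_{t+1}}{m_{t+1}}\le\frac{x_t}{m_t}-\eta\alpha .
\]
After $k$ such steps $x_t/m_t\le1/(k\mu)$, and this ratio stays positive for at most $k/\alpha$ further steps. Similarly, for $p<t<e$ with $m_{t+1}>0$,
\[
\frac{|x_{t+1}|}{m_{t+1}}\ge\frac{|x_t|}{m_t}+\eta\gamma,\qquad \frac{m_{t+1}}{|x_{t+1}|}\le\frac{m_t}{|x_t|}-\mu,
\]
which allows at most $k+k/\gamma$ steps. If $m_t=0$, then $e=t+1$. Hence $p$ and $e$ are finite, and $e-s\le Ck\le C/\sqrt{\eta\mu}$.

$\blacktriangleright$ \textbf{Contraction.} For $s\le t\le p-2$, convexity gives $\eta\alpha m_tg_{t+1}\le F(x_t)-F(x_{t+1})$. Therefore
\[
M^2=m_s^2+\sum_{t=s}^{p-2}\big(2m_tg_{t+1}+g_{t+1}^2\big)\le\frac{2u}{\eta\alpha}+g_sM,
\]
and $M\le(1+\omega)\sqrt{2u/(\eta\alpha)}$. Also $F(x_p)\le\omega^2\eta\alpha M^2/2$. For $p\le t<e$,
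\[
F(x_{t+1})-F(x_t)\le\eta\gamma\,m_t|g_{t+1}|=\tfrac{\eta\gamma}2\big(m_t^2-m_{t+1}^2+g_{t+1}^2\big).
\]
Here $|g_{t+1}|\le|g_e|$ and $\sum_{t=p}^{e-1}|g_{t+1}|=m_p-m_e\le M+|g_e|$. Hence $u':=F(x_e)\le F(x_p)+\frac{\eta\gamma}{2}(M+|g_e|)^2$. Taking square roots and using $|g_e|\le\sqrt{2Lu'}$,
\[
(1-\omega)\sqrt{u'}\le(1+\omega)\big(\omega+\sqrt{\gamma/\alpha}\big)\sqrt u .
\]
If $\eta\le c/L$ with $c$ small enough, then $u'\le(1-c)u$. Since $x_t$ is monotone on $[s,e]$, we also have $F(x_t)\le u$ there. Iterating over the turns proves the theorem.
\end{proof}

\section{Probability Convergence Lemmas}\label{ap:lem}

\subsection{Definition}

Assumptions~\ref{as:f}--\ref{as:step} are in force, and $0<\gamma<\alpha<1$. Let $\G_t=\nabla f(\x_t)$. Write $\langle\y,\mathbf z\rangle_t=\sum_i\eta_{t,i}y_iz_i$, with norm $\|\cdot\|_t$; the symbol $\|\cdot\|_{\ell_1}$ is the sum of absolute values. Define
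\[
S(r)=r|r|,\qquad \Phi(m,w)=\frac{\bar\phi}{2}m^2+\frac{(w-\bar\phi m)^2}{2(1-\bar\phi)} .
\]
Suppose $w$ lies between $\gamma m$ and $\alpha m$, and let $r=m-w$. Then $m,w,r$ have the same sign. Since $\delta<1-\bar\phi$,
\begin{equation}\label{eq:sector}
(1-\alpha)|m|\le|r|\le|m|,\qquad \tfrac{\bar\phi}{2}m^2\le\Phi(m,w)\le\tfrac12m^2,\qquad w^2\le4\Phi(m,w).
\end{equation}
Put $r_{t,i}=m_{t,i}-w_{t,i}$, $\Phi_{t,i}=\Phi(m_{t,i},w_{t,i})$ and $q_{t,i}=\beta^2\eta_{t,i}S(r_{t,i})$. The energy and the dissipation are
\[
H_t=F(\x_t)+\beta^2\sum_i\eta_{t,i}\Phi_{t,i},\qquad
D_t=\|\g_t\|_t^2+\|\q_{t+1}-\q_t\|_{\ell_1}+(1-\beta)\|\m_{t+1}\|_{t+1}^2 .
\]
For deterministic integers $1\le s\le e$ and $u>0$, let
\[
V(s,e,u)=\frac{\sigma^2}{u}\sum_{t=s}^{e-1}h_t .
\]
By \eqref{eq:a}, $\theta(u,h_t)\ge2$, and $\theta(u',h)\le k\,\theta(u,h)$ whenever $u/k\le u'\le ku$.

\subsection{Lemma~\ref{le:clip}}

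The first lemma is the discrete form of \eqref{eq:diss}. It holds for every increment $g$, so the dependence of the mask on the current noise causes no difficulty.

\begin{lemma}\label{le:clip}
Let $m,w,g\in\mathbb{R}$, $m'=m+g$ and $w'=\clip(w+g;\gamma m',\alpha m')$. With $r=m-w$ and $r'=m'-w'$,
\[
\Phi(m',w')\le\Phi(m,w)+wg+\tfrac12g^2-\tfrac\delta2|S(r')-S(r)| .
\]
\end{lemma}

\begin{proof}
Let $\nu=1-\bar\phi$, $z=w-\bar\phi m$, $z'=w'-\bar\phi m'$ and $b=r'-r=w+g-w'$. Then $z'+b=z+\nu g$, and $z'$ is the projection of this number onto $[-\delta|m'|,\delta|m'|]$. Hence $z'b=\delta|m'||b|$ and
\[
(z')^2=(z+\nu g)^2-2\delta|m'||b|-b^2 .
\]
Substituting into $\Phi$ gives
\[
\Phi(m',w')-\Phi(m,w)=wg+\frac{g^2}2-\frac{2\delta|m'||b|+b^2}{2\nu}.
\]
Finally, $\nu\le1$, $\delta\le1$, and $|S(r')-S(r)|\le(|r|+|r'|)|b|\le2|m'||b|+b^2$.
\end{proof}

\subsection{Lemma~\ref{le:energy}}

\begin{lemma}\label{le:energy}
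We have $H_1\le2\Delta+h_1\|\xi_1\|^2$ and, for all $t\ge1$,
\[
H_{t+1}+\tfrac\delta8D_t\le H_t+\beta\langle\w_t,\xi_{t+1}\rangle_t+5h_t\big(\|\xi_t\|^2+\|\xi_{t+1}\|^2\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $H_1\le\Delta+\frac12h_1\|\g_1\|^2$ and $\|\G_1\|^2\le2L\Delta$.

Put $\mathbf z=\G_{t+1}-\G_t$. For a convex $L$-smooth function,
\[
F(\x_{t+1})-F(\x_t)\le\langle\G_{t+1},\x_{t+1}-\x_t\rangle-\tfrac1{2L}\|\mathbf z\|^2 .
\]
Since $\frac1{2L}\|\mathbf z\|^2\ge\|\mathbf z\|_t^2$, expanding $\langle\G_{t+1},\G_t\rangle_t$ gives
\begin{equation}\label{eq:pot}
F(\x_{t+1})-F(\x_t)\le-\langle\G_{t+1},\beta\w_t+\xi_t\rangle_t-\tfrac12\big(\|\G_t\|_t^2+\|\G_{t+1}\|_t^2+\|\mathbf z\|_t^2\big).
\end{equation}

Next fix a coordinate and drop its index. Lemma~\ref{le:clip}, applied to $(\beta m_t,\beta w_t,g_{t+1})$, gives
\[
\eta_t\Phi_{t+1}\le\beta^2\eta_t\Phi_t+\eta_t\big(\beta w_tg_{t+1}+\tfrac12g_{t+1}^2\big)-\tfrac\delta2|\eta_tS(r_{t+1})-q_t| .
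\]
By Assumption~\ref{as:step} and $\beta\ge\frac12$, we have $\eta_t-\beta^2\eta_{t+1}\ge\frac12(1-\beta)\eta_{t+1}$. By \eqref{eq:sector}, $\Phi_{t+1}\ge\frac\delta4(r_{t+1}^2+m_{t+1}^2)$. Hence
\[
(\eta_t-\beta^2\eta_{t+1})\Phi_{t+1}\ge\tfrac\delta4|\eta_tS(r_{t+1})-q_{t+1}|+\tfrac\delta8(1-\beta)\eta_{t+1}m_{t+1}^2 .
\]
Subtract this from the previous inequality, sum over the coordinates, and add \eqref{eq:pot}:
\begin{align*}
H_{t+1}-H_t+\tfrac\delta8\big(D_t-\|\g_t\|_t^2\big)\le{}&\beta\langle\w_t,\xi_{t+1}\rangle_t+\langle\G_{t+1},\xi_{t+1}-\xi_t\rangle_t\\
&+\tfrac12\|\xi_{t+1}\|_t^2-\tfrac12\|\G_t\|_t^2-\tfrac12\|\mathbf z\|_t^2 .
\end{align*}
The claim now follows from $\delta\le1$ and the inequalities
\begin{gather*}
\langle\G_t+\mathbf z,\xi_{t+1}-\xi_t\rangle_t\le\tfrac14\|\G_t\|_t^2+\tfrac14\|\mathbf z\|_t^2+4\|\xi_t\|_t^2+4\|\xi_{t+1}\|_t^2,\\
\tfrac18\|\g_t\|_t^2\le\tfrac14\|\G_t\|_t^2+\tfrac14\|\xi_t\|_t^2 .\qedhere
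\end{gather*}
\end{proof}

\subsection{Lemma~\ref{le:hold}}

\begin{lemma}\label{le:hold}
Let $\zeta\in(0,1]$ and $V=V(s,e,u)$. Outside an event of probability at most $148V/\zeta^2$, the inequality $H_s\le u$ implies
\begin{equation}\label{eq:hold}
H_{t'}+\tfrac\delta8\textstyle\sum_{j=t}^{t'-1}D_j\le H_t+\zeta u\qquad\text{for all }s\le t\le t'\le e .
\end{equation}
In particular, $\Prob(H_s\le u,\ H_e>2u)\le148V$.
\end{lemma}

\begin{proof}
Let $M_t=\sum_{j=s}^{t-1}\mathbb{I}(H_j\le2u)\,\beta\langle\w_j,\xi_{j+1}\rangle_j$. This is a martingale, because $H_j,\w_j,\eta_j$ are $\mathcal F_j$-measurable. By \eqref{eq:sector}, $\beta^2\|\eta_j\odot\w_j\|^2\le4h_jH_j$, so $\E M_e^2\le8u^2V$. By the maximal inequality, $\max_t|M_t|\le\zeta u/4$ except with probability $128V/\zeta^2$. By Markov's inequality,
\[
\textstyle\sum_{j=s}^{e-1}5h_j\big(\|\xi_j\|^2+\|\xi_{j+1}\|^2\big)\le\zeta u/2
\]
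except with probability $20V/\zeta$. Suppose both bounds hold and $H_s\le u$. Induction with Lemma~\ref{le:energy} shows that $H_t\le2u$ on $[s,e]$, so all indicators equal $1$. Summing Lemma~\ref{le:energy} from $t$ to $t'-1$ gives \eqref{eq:hold}.
\end{proof}

\subsection{Lemma~\ref{le:window}}

\begin{lemma}\label{le:window}
There are $\zeta\in(0,\frac14]$ and $A_0\ge1$, depending only on $(\gamma,\alpha)$, such that $e-s\ge A_0\,\theta(u,h_e)$ implies
\[
\Prob\big(H_s\le u,\ H_e>(1-\zeta)u\big)\le C\,V(s,e,u).
\]
\end{lemma}

\begin{proof}
Write $N=e-s$, $\ell=h_e/\chi$, $R=R(u)$, $V=V(s,e,u)$ and $\y_t=\x_t-\x^*$. Then $\eta_{t,i}\ge\ell$ for $s\le t\le e$, and the hypothesis gives
\begin{equation}\label{eq:long}
\frac{R^2}{N^2\ell}\le\frac u{A_0^2},\qquad \frac{(1-\beta)R^2}{N\ell}\le u .
\end{equation}
Let $Z=\frac1N\sum_{t=s+1}^e\mathbb{I}(F(\x_t)\le2u)\langle\xi_t,\y_t\rangle$. Its terms are martingale differences, and $R(2u)\le2R$. Thus
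\[
\E Z^2\le4\sigma^2R^2/N\le4\sigma^2N\ell u\le4u^2V,
\]
and $|Z|\le u/8$ except with probability $256V$.

By Lemma~\ref{le:hold}, it remains to show that the conditions $H_s\le u$, $H_e>(1-\zeta)u$, $|Z|\le u/8$ and \eqref{eq:hold} cannot hold together. Assume they do. Then, for all $t\in[s,e]$,
\begin{equation}\label{eq:stall}
u/2<H_t\le2u,\qquad \|\y_t\|\le2R,\qquad D:=\textstyle\sum_{j=s}^{e-1}D_j\le16\zeta u/\delta .
\end{equation}
In the rest of the proof, the constants $C$ do not depend on $\zeta$ or $A_0$.

$\blacktriangleright$ \textbf{Kinetic energy.} Let $b_i=\min_{s\le t\le e}|q_{t,i}|$ if $q_{t,i}$ keeps one strict sign on $[s,e]$, and let $b_i=0$ otherwise. In both cases,
\[
\max_{s\le t\le e}|q_{t,i}|\le b_i+\sum_{t=s}^{e-1}|q_{t+1,i}-q_{t,i}| .
\]
If $b_i>0$, then $w_{t,i}$ keeps one sign. Since $|w_{t,i}|\ge\gamma|r_{t,i}|$, we have $\beta\eta_{t,i}|w_{t,i}|\ge\gamma\sqrt{b_i\eta_{t,i}}$. Summing the update over $s\le t<e$ gives
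\[
\gamma\sqrt{b_i}\sum_t\sqrt{\eta_{t,i}}\le|x_{e,i}-x_{s,i}|+\Big(\sum_t\sqrt{\eta_{t,i}}\Big)\Big(\sum_t\eta_{t,i}g_{t,i}^2\Big)^{1/2}.
\]
As $\sum_t\sqrt{\eta_{t,i}}\ge N\sqrt\ell$ and $\|\x_e-\x_s\|\le4R$, it follows that $\gamma^2\sum_ib_i\le32R^2/(N^2\ell)+2D$. By \eqref{eq:sector}, \eqref{eq:long} and \eqref{eq:stall},
\[
E:=\max_{s\le t\le e}\|\m_t\|_t^2\le\frac{\sum_ib_i+D}{\beta^2(1-\alpha)^2}\le C\big(A_0^{-2}+\zeta\big)u .
\]

$\blacktriangleright$ \textbf{Potential energy.} The updates give the virial identity
\[
\langle\g_t,\y_t\rangle=\langle\m_t,\y_t\rangle-\langle\m_{t-1},\y_{t-1}\rangle+\langle\m_{t-1},\beta\w_{t-1}+\g_{t-1}\rangle_{t-1}+(1-\beta)\langle\m_{t-1},\y_t\rangle .
\]
We average it over $s<t\le e$, using $\|\m_t\|\le\sqrt{E/\ell}$ and
\[
\langle\m_t,\beta\w_t+\g_t\rangle_t\le\tfrac32E+\tfrac12D,\qquad
(1-\beta)\sum_{t=s}^{e-1}\|\m_t\|\le\sqrt{E/\ell}+\sqrt{(1-\beta)ND/\ell}.
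\]
In the last bound, the term $t=s$ is separated and Cauchy--Schwarz is applied to the others. With \eqref{eq:long}, we obtain
\[
\frac1N\sum_{t=s+1}^e\langle\g_t,\y_t\rangle\le\frac{6R}{N}\sqrt{\frac E\ell}+\frac{3E+D}{2}+2R\sqrt{\frac{(1-\beta)D}{N\ell}}\le C\big(A_0^{-1}+\sqrt\zeta\big)u .
\]
Now $F(\x_t)\le\langle\g_t-\xi_t,\y_t\rangle$ by convexity, and $H_t\le F(\x_t)+E/2$. Hence some $t\in(s,e]$ has
\[
H_t\le u/8+C\big(A_0^{-1}+\sqrt\zeta\big)u .
\]
For large $A_0$ and small $\zeta$, this contradicts \eqref{eq:stall}.
\end{proof}

\subsection{Lemma~\ref{le:chain}}

For a constant $A$, call an interval $[s,e]$ \emph{$u$-long} if it contains a subinterval $[s',e']$ with integer endpoints and $e'-s'\ge A\,\theta(u,h_{e'})$.

\begin{lemma}\label{le:chain}
There is $A\ge1$, depending only on $(\gamma,\alpha)$, with the following property. Let $T=t_0>t_1>\dots>t_k\ge t_{k+1}=1$ be deterministic, with $k\ge J+2$. If $[t_j,t_{j-1}]$ is $u_j$-long for $1\le j\le k$, then
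\[
\Prob\big(F(\x_T)>\varepsilon\big)\le\frac{C\sigma^2h_1}{u_{k+1}}+C\sum_{j=1}^{k+1}V(t_j,t_{j-1},u_j).
\]
\end{lemma}

\begin{proof}
We first show that every $u$-long interval satisfies
\begin{equation}\label{eq:quarter}
\Prob(H_s\le u,\ H_e>u/4)\le C\,V(s,e,u).
\end{equation}
Let $I$ be the least integer with $2(1-\zeta)^I\le\frac18$, and take $A=9A_0I$. Then $[s',e']$ contains $I$ consecutive windows of length $\lceil8A_0\theta(u,h_{e'})\rceil$, starting at $s'$. Lemma~\ref{le:hold} carries $H_s\le u$ to $H_{s'}\le2u$. The levels $2u(1-\zeta)^i$, $0\le i<I$, lie in $[u/8,2u]$. So Lemma~\ref{le:window} applies to the successive windows and brings the energy down to $u/8$. Lemma~\ref{le:hold} then gives $H_e\le u/4$. Each of these $I+2$ steps fails with probability at most $CV(s,e,u)$, which proves \eqref{eq:quarter}.

Since $u_k\ge16\Delta$, Lemma~\ref{le:energy} and Markov's inequality give $\Prob(H_1>u_k/2)\le4\sigma^2h_1/u_k$. Lemma~\ref{le:hold} carries $H_1\le u_k/2$ to $H_{t_k}\le u_k$, except with probability $CV(1,t_k,u_{k+1})$. Apply \eqref{eq:quarter} for $j=k,\dots,1$ and take a union bound. Outside the exceptional events, $F(\x_T)\le H_T\le u_0=\varepsilon$.
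\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:decay}}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $t_0=T$ and $t_j=t_{j-1}-\lceil A\theta(u_j,h)\rceil$ for as long as $t_j\ge1$. Let $k$ be the last such index, and put $t_{k+1}=1$. Since $\theta(u_{j+1},h)\le4\theta(u_j,h)$, the hypothesis on $T$ gives $k\ge J+2$. For $1\le j\le k+1$ we have $t_{j-1}-t_j\le C\min\{\theta(u_j,h),T\}$, and this minimum is at least $1$. Lemma~\ref{le:chain} gives the bound. If $\beta=1$, then \eqref{eq:a} gives $\theta(u_j,h)/u_j\le2^{-j}\theta(\varepsilon,h)/\varepsilon$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:det}]
Lemma~\ref{le:energy} gives $F(\x_T)\le2\Delta$, so it suffices to consider $\varepsilon\le\Delta$. By Theorem~\ref{th:main} with $\sigma=0$, we have $F(\x_T)\le\varepsilon$ once $T\ge C\sqrt L\sum_{j\le J}a(u_j)$. For $j\le J$, $R(u_j)\le4R(u_j/4)$ and $u_j/4\le\Delta$. The sum is therefore at most $8R(\Delta)/\sqrt\varepsilon$ in case (i), $(J+1)\sqrt{2/\mu}$ in case (ii), and $C_p\mu^{-1/p}\varepsilon^{1/p-1/2}$ in case (iii). Solving for $\varepsilon$ gives the three rates. In case (iv), each block runs its own copy of the algorithm, and (ii) applies to it.
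\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
Put $a_j=\sqrt\chi\,a(u_j)$, so that $\theta(u_j,h)=a_j/\sqrt h$. By \eqref{eq:a}, $a_j\ge2\sqrt{h_1}$ and $a_{j+1}\le2a_j$. The hypothesis makes $T$ larger than a constant, so $n\ge1$ and $n\ge cT/\log T$.

Define the \emph{duration} of $[s,e]$ as $\sum_{t=s}^{e-1}\sqrt{h_t}$. Split this sum by stages. If there are at least three parts, the second is a full stage and is at least the sum of all later parts. So one of the first two parts, with indices $s'\le t<e'$, carries at least a third of the duration. Since $h_{e'}\ge h_{s'}/4$, every interval of duration at least $6Aa_j$ is $u_j$-long.

Set $t_0=T$. Let $t_j\ge1$ be the largest time such that $[t_j,t_{j-1}]$ has duration at least $6Aa_j$, for as long as one exists. Let $k$ be the last such index, and put $t_{k+1}=1$. For $1\le j\le k+1$, the duration of $[t_j,t_{j-1}]$ is at most $7Aa_j$. The duration of $[1,T]$ lies between $\frac12T\sqrt{h_1}$ and $T\sqrt{h_1}$. The hypothesis on $T$ therefore gives $k\ge J+2$.

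Let $B_j=a_1+\dots+a_j$. We claim that
\[
\sqrt{h_t}\le CB_j/n\qquad\text{for }t_j\le t\le T,\quad 1\le j\le k+1 .
\]
If $t$ lies before stage $K$, the next stage shows that $\frac n2\sqrt{h_t}\le\sum_{i=t}^T\sqrt{h_i}\le8AB_j$. If $t$ lies in stage $K$, then $\sqrt{h_t}\le\sqrt{h_1}/T\le a_1/n$. This proves the claim.

Consequently, $\sum_{t=t_j}^{t_{j-1}-1}h_t\le Ca_jB_j/n$ and $h_1\le Ca_{k+1}B_{k+1}/n$. With $b_j=a_j/\sqrt{u_j}$, Lemma~\ref{le:chain} gives
\[
\Prob\big(F(\x_T)>\varepsilon\big)\le\frac{C\sigma^2}n\sum_{j=1}^{k+1}\frac{a_jB_j}{u_j}
=\frac{C\sigma^2}n\sum_{1\le i\le j\le k+1}2^{i-j}b_ib_j\le\frac{2C\sigma^2}{n}\sum_{j=1}^{k+1}b_j^2 .
\]
For $2\le j\le k+1$ we have $a_j\le2a_{j-1}\le T\sqrt{h_1}\le Ta_0$. The terms with $j>K$ thus sum to at most $T^2b_0^2\sum_{j>K}4^{-j}\le b_0^2$. Since $b_j^2=\chi R(u_j)^2/u_j^2$, the theorem follows.
\end{proof}

\end{document}
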